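# Robust Network Design with Few Terminals and Few Traffic Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single-commodity robust network design problem on undirected graphs, in which integral edge capacities of minimum cost must support each of $K$ traffic scenarios. The Steiner tree problem, a special case, becomes polynomial once the number $t$ of terminals is fixed. We ask whether this remains true when the terminals exchange arbitrary amounts of traffic, and we determine the complexity for all $K$ and $t$. Three terminals admit a closed formula for the optimum. With four terminals, the problem is strongly NP-hard for two scenarios, and it is NP-hard to approximate within some constant factor for three scenarios. Both results hold for unit costs. For two scenarios and any fixed number of terminals, we give a polynomial-time approximation scheme. If the number of terminals is unbounded, no such scheme exists unless P = NP. As a by-product, the worst-case integrality gap of the cut-set formulation for two scenarios is exactly 3/2.

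**Keywords:** robust network design, cut-set inequalities, computational complexity, approximation scheme

## 1 Introduction

Many networks are large although traffic enters and leaves them at only a few nodes. For pure connectivity requirements this helps a great deal: Dreyfus and Wagner [6] compute an optimum Steiner tree in polynomial time for any fixed number of terminals. We investigate how much of this advantage survives in robust network design.

The input of the Robust Network Design (RND) problem consists of a connected undirected graph $G=(V,E)$, non-negative integer edge costs $c$, and *scenarios* $b^1,\dots,b^K\in\mathbb Z^V$, each summing to zero. We look for capacities $u\in\mathbb Z^E_{\ge0}$ of minimum cost $c^Tu$ such that every $b^q$ is the balance vector of a single-commodity flow that respects $u$. A node is a *terminal* if its balance is nonzero in at least one scenario. We write $\mathrm{RND}(K,t)$ for the restriction to at most $K$ scenarios and at most $t$ terminals, where $K=\infty$ and $t=\infty$ are allowed. Balances are encoded in binary.

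One scenario is a minimum-cost flow problem. Sanità [16] proved NP-hardness for three scenarios, see also [11]. Buchheim et al. [4] solve RND by branch and cut. Álvarez-Miranda et al. [2] introduced the cut-set formulation, together with hypercube instances on which its relaxation is weak. Further special cases are studied in [3], and hose uncertainty is treated in [5]. For survivable network design, Feldmann et al. [7] consider parameters such as the number of terminals and the sum of the demands.

To our knowledge, the number of terminals grows with the input in all earlier hardness proofs for RND. Yet integrality already matters in the two-dimensional hypercube instance of [2], which has four terminals and two scenarios. This suggests keeping the terminals and scenarios that few, and letting only the graph and the amount of traffic grow. Does the problem stay easy? The following theorem answers this question for all values of the two parameters.

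**Theorem 1.**

1. *If $K=1$ or $t\le3$, then $\mathrm{RND}(K,t)$ can be solved in polynomial time.*
2. *If $K=2$ and $4\le t<\infty$, then $\mathrm{RND}(K,t)$ is strongly NP-hard and has a polynomial-time approximation scheme.*
3. *There is an $\varepsilon_0>0$ such that in all other cases it is NP-hard to approximate $\mathrm{RND}(K,t)$ within a factor of $1+\varepsilon_0$.*

*The hardness results hold for unit costs and polynomially bounded balances.*

Several of our tools have a history. Passing to the sum and the difference of two flows is classical in two-commodity flow theory [8, 15], as is the role of even balances [14]. We do not claim the resulting Lemma 1 as new. Our lower bounds are dual certificates for vector-valued flows, similar to the calibrations of [10]. Itai [9] encoded linear equations by flows, and Papadimitriou and Yannakakis [12] used expanders to keep copies of a variable equal.

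The obstacle in our setting is that RND has neither arc directions nor upper bounds on the capacities. With few terminals, nothing in the input says that a gadget must be used, or that a cheap gadget may be used only once. We enforce such conditions by parity for two scenarios and by linear equations for three.

Section 2 solves the case of three terminals and describes the structure of two scenarios. Section 3 presents the hard instances, and Section 4 the approximation scheme. Theorem 1 is the combination of Theorems 2 to 6.

## 2 Models for Few Terminals and Few Scenarios

In this section we describe solutions in two ways, by flows and by abstract multigraphs. We assume $c>0$, since edges of cost zero can be contracted. The set of terminals is $R$, and $\operatorname{dist}$ is the shortest-path distance with respect to $c$.

### 2.1 Flows and Layouts

Fix a reference orientation of the edges. A flow is a vector $f\in\mathbb R^E$, and $\partial f(v)$ is its net outflow at $v$. We collect the $K$ flows on an edge in a vector $f_e=(f^1_e,\dots,f^K_e)$. The flow formulation of [4] then reads
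$$\mathrm{OPT}=\min\Big\{\sum_{e\in E}c_e\|f_e\|_\infty \;:\; f^q\in\mathbb Z^E,\ \partial f^q=b^q \text{ for all } q\Big\}.$$
By [2, Theorem 1], an integral vector $u\ge0$ is feasible if and only if it satisfies the cut-set inequalities
$$u(\delta(S))\ge\max_q|b^q(S)|\qquad\text{for all }S\subseteq V.\tag{1}$$
By the max-flow min-cut theorem, the linear relaxations of the two formulations have the same value, which we call $\mathrm{LP}$.

For $\pi:V\to\mathbb R$ and an edge $e$ oriented from $x$ to $y$, let $\Delta_e\pi=\pi(y)-\pi(x)$. Every flow satisfies
$$\sum_{e\in E}f_e\,\Delta_e\pi=-\sum_{v\in V}\partial f(v)\,\pi(v).\tag{2}$$

**Definition 1.** *A* layout *is a multigraph $H$ with $R\subseteq V(H)$, together with a map $\psi:V(H)\to V$ that fixes $R$. An edge $xy$ of $H$ has capacity one and costs $\operatorname{dist}(\psi(x),\psi(y))$. The layout is* feasible *if all scenarios can be routed in $H$, where nodes outside $R$ have balance zero.*

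A feasible layout yields feasible capacities of the same cost: install one unit along a shortest path for each of its edges. Conversely, a feasible $u$ yields a feasible layout of no larger cost, with $u_e$ copies of each edge $e$. Hence the cheapest feasible layouts cost $\mathrm{OPT}$. We call such a layout *minimal* if it has the fewest edges among them. Since no edge of a minimal layout can be deleted, each edge lies in a cut of $H$ for which (1) holds with equality.

### 2.2 Three Terminals

Two terminals only require a shortest path, so let $R=\{1,2,3\}$. Throughout this subsection, $\{i,j,k\}=R$. Put
$$\rho_i=\max_q|b^q_i|,\qquad \lambda_{ij}=\frac{\rho_i+\rho_j-\rho_k}{2},\qquad s=\min_{z\in V}\sum_{i\in R}\operatorname{dist}(z,i).$$
The balances sum to zero, so $\lambda_{ij}\ge0$. The inequalities (1) say that every cut separating $i$ from the other two terminals has capacity at least $\rho_i$.

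**Theorem 2.** *For three terminals and any number of scenarios,*
$$\mathrm{OPT}=\begin{cases}\sum_{i<j}\lambda_{ij}\operatorname{dist}(i,j)&\text{if }\rho_1+\rho_2+\rho_3\text{ is even},\\[2pt] s+\sum_{i<j}(\lambda_{ij}-\tfrac12)\operatorname{dist}(i,j)&\text{otherwise.}\end{cases}$$
*An optimum solution can be found by shortest-path computations.*

*Proof.* Take $\lfloor\lambda_{ij}\rfloor$ edges between $i$ and $j$. In the odd case, add a star of cost $s$ that joins the three terminals. This layout is feasible and has the stated cost.

For the lower bound, let $H$ be a minimal layout. We first show that every edge $e$ has a terminal as an endnode. The edge lies in a cut $\delta(S)$ with $S\cap R=\{i\}$ and $|\delta(S)|=\rho_i$. By Menger's theorem there are $\rho_i$ edge-disjoint paths from $i$ to $\{j,k\}$, and each uses exactly one edge of $\delta(S)$.

Contract $S$ into $i$ and drop the edges inside $S$. The layout stays feasible. Its cost does not increase, because each edge of $\delta(S)$ now costs at most as much as the initial part of its path, up to and including that edge. By minimality there was no edge inside $S$. Thus every edge of $\delta(S)$, including $e$, is incident to $i$.

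Now let $z$ be a non-terminal with $m_i$ edges to terminal $i$. We have $m_i\le m_j+m_k$, since otherwise one of the edges to $i$ is never needed. If $m_1+m_2+m_3$ is even, the edges at $z$ split into $(m_i+m_j-m_k)/2$ pairs leading to $i$ and $j$, for each $i<j$. If the sum is odd, the three inequalities are strict. We can then remove a triple of edges leading to all three terminals and split the rest in the same way.

Define $\alpha_1,\alpha_2,\alpha_3\ge0$ by $\alpha_i+\alpha_j=\operatorname{dist}(i,j)$, and let $\theta=s-\sum_i\alpha_i$. The triangle inequality gives $\theta\ge0$, and the choice $z=i$ in the definition of $s$ gives $\theta\le\alpha_i$. An edge or a pair joining $i$ and $j$ costs at least $\alpha_i+\alpha_j$, and a triple costs at least $s$. If there are $N$ triples, the cost of $H$ is therefore at least
$$\sum_i\alpha_i\deg_H(i)+N\theta\ \ge\ \sum_i\alpha_i\rho_i=\sum_{i<j}\lambda_{ij}\operatorname{dist}(i,j).$$
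This settles the even case. In the odd case, either $N\ge1$, or $\sum_i\deg_H(i)$ is even and hence $\deg_H(i)>\rho_i$ for some $i$. Either way the bound increases by at least $\theta=s-\frac12\sum_{i<j}\operatorname{dist}(i,j)$. □

### 2.3 Two Scenarios

For $K=2$, we substitute
$$g=f^1+f^2,\qquad h=f^1-f^2,\qquad \beta=b^1+b^2,\qquad\gamma=b^1-b^2.$$
Write $\|g\|=\sum_ec_e|g_e|$. Since $\max(|x|,|y|)=\frac12(|x+y|+|x-y|)$, we obtain
$$\mathrm{OPT}=\min\Big\{\tfrac12\big(\|g\|+\|h\|\big):\ g,h\in\mathbb Z^E,\ \partial g=\beta,\ \partial h=\gamma,\ g\equiv h \pmod 2\Big\}.\tag{3}$$
Let $T\subseteq R$ be the set of nodes at which $\beta$, and hence $\gamma$, is odd. In a solution of (3), the edges on which $g$ and $h$ are odd form a *$T$-join*, i.e., an edge set whose nodes of odd degree are exactly those of $T$. We call them the *odd edges*. Let $\mathrm{MCF}(\beta)=\min\{\|g\|:\partial g=\beta\}$.

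**Lemma 1.** *We have $\mathrm{LP}=\frac12(\mathrm{MCF}(\beta)+\mathrm{MCF}(\gamma))$. If $T=\emptyset$, then $\mathrm{OPT}=\mathrm{LP}$, and two minimum-cost flow computations give an optimum solution.*

*Proof.* In the relaxation, $g$ and $h$ are independent. If $T=\emptyset$, double two integral optimum flows for $\beta/2$ and $\gamma/2$. □

**Lemma 2.** *Let $J$ be a $T$-join with incidence vector $\chi$, and let $\partial g=\beta$. In polynomial time we can find an integral flow $\hat g$ with $\partial\hat g=\beta$ that is odd exactly on $J$ and satisfies*
$$\|\hat g\|\le\sum_{e\in E}c_e\max(|g_e|,\chi_e).$$
*The same holds for $\gamma$ in place of $\beta$.*

*Proof.* Regard $\chi$ as a flow and write $g=\chi+2x$. As $J$ is a $T$-join, $\partial x$ is integral. The function $\xi\mapsto\max(|\chi_e+2\xi|,\chi_e)$ is affine between consecutive integers and equals $|\chi_e+2\xi|$ at integers. Hence $\sum_ec_e\max(|\chi_e+2x'_e|,\chi_e)$ is affine on the integral polytope
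$$\{x':\ \partial x'=\partial x,\ \lfloor x\rfloor\le x'\le\lceil x\rceil\},$$
which contains $x$. Take a minimizing vertex $x'$ and set $\hat g=\chi+2x'$. □

It follows that the two-dimensional hypercube of [2] is a worst instance for two scenarios.

**Corollary 1.** *For $K=2$, a solution of cost at most $\frac32\mathrm{LP}$ can be found in polynomial time, and some instance has $\mathrm{OPT}=\frac32\mathrm{LP}>0$.*

*Proof.* Let $g,h$ be integral optimum flows for $\beta,\gamma$, say with $\|h\|\le\|g\|$. Apply Lemma 2 to $g$ and the set $J$ on which $h$ is odd. The pair $(\hat g,h)$ costs at most $\frac12\|g\|+\|h\|\le\frac32\mathrm{LP}$. On the unit-cost 4-cycle with one scenario for each pair of opposite nodes and unit demands, $\mathrm{LP}=2$ and $\mathrm{OPT}=3$. □

## 3 Classes of Hard Instances

We reduce from three-dimensional matching. An instance consists of disjoint sets $W_1,W_2,W_3$ of size $n$ and a set of triples in $W_1\times W_2\times W_3$. A *matching* is a set of disjoint triples, and it is *perfect* if it has size $n$. Petrank [13] proved that, for some constant $\kappa>0$, it is NP-hard to distinguish instances with a perfect matching from those in which every matching has size at most $(1-\kappa)n$. We may assume that every element lies in some triple.

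All edge costs below are positive integers bounded by a constant. Subdividing the edges thus gives equivalent instances with unit costs.

### 3.1 Four Terminals and Two Scenarios

**Theorem 3.** *$\mathrm{RND}(2,4)$ is strongly NP-hard, even with unit costs and a single source that is common to both scenarios.*

*Proof.* The terminals are $s,z_0,z_1,z_2$. Let $k=2n+1$ and $r=8n+1$. In scenario $q\in\{1,2\}$, the source $s$ sends $k$ units to $z_0$ and $r$ units to $z_q$. The nonzero entries of $\beta$ and $\gamma$ are
$$\beta_s=2k+2r,\quad\beta_{z_0}=-2k,\quad\beta_{z_1}=\beta_{z_2}=-r,\qquad\gamma_{z_2}=r,\quad\gamma_{z_1}=-r.$$
In particular, $T=\{z_1,z_2\}$.

*The graph.* Let $W_2\cup W_3=\{w_1,\dots,w_{2n}\}$. Table 1 lists the nodes, where $\tau$ ranges over the triples. Each node has two coordinates $\pi$ and $\sigma$, and distinct nodes may have the same coordinates.

| Nodes | $(\pi,\sigma)$ | Nodes | $(\pi,\sigma)$ |
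|---|---|---|---|
| $s$ | $(-10,0)$ | $p_0,\dots,p_n$ and all $y_\tau$ | $(0,0)$ |
| $z_0$ | $(6,1)$ | all $x_\tau$ and $x'_\tau$ | $(1,1)$ |
| $z_1$ | $(0,8)$ | $m$ | $(3,3)$ |
| $z_2$ | $(-1,-7)$ | $w_1,\dots,w_{2n}$ | $(4,0)$ |
| $a$ | $(-4,-4)$ | $v_0,\dots,v_{2n}$ | $(5,1)$ |
| $a'$ | $(-1,7)$ | | |

Table 1: The nodes of the two-scenario instance.

An edge costs $c_e=\max(|\Delta_e\pi|,|\Delta_e\sigma|)$. There are three kinds of edges.

- *Track edges* have $|\Delta_e\pi|=|\Delta_e\sigma|$. They form the path $z_2,a,p_0$, the path
$$p_n,\ m,\ v_0,\ w_1,\ v_1,\ \dots,\ w_{2n},\ v_{2n},\ a',\ z_1,$$
and a path $p_{i-1},x_\tau,y_\tau,x'_\tau,p_i$ for each $i$ and each triple $\tau$ containing the $i$-th element of $W_1$.
- *$\pi$-edges* have $|\Delta_e\pi|>|\Delta_e\sigma|$. They join $s$ to $z_1,z_2,a,a',p_1,\dots,p_n$ and all $y_\tau$, and they join every $v_j$ to $z_0$. In addition, *connectors* join $x_\tau$ to the element of $\tau$ in $W_2$, and $x'_\tau$ to its element in $W_3$.
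- *$\sigma$-edges* have $|\Delta_e\sigma|>|\Delta_e\pi|$. They join $z_2$ to $p_1,\dots,p_n$, all $y_\tau$ and all $w_j$. They also join $z_1$ to $m,v_1,\dots,v_{2n-1}$ and all $x_\tau,x'_\tau$.

By (2), every solution of (3) costs at least $L=-\frac12\sum_v(\beta_v\pi(v)+\gamma_v\sigma(v))$. Equality holds if and only if

(∗) $g$ vanishes on the $\sigma$-edges and flows only towards larger $\pi$, while $h$ vanishes on the $\pi$-edges and flows only towards larger $\sigma$.

We show that $\mathrm{OPT}=L$ if and only if there is a perfect matching. Observe that a $z_2$-$z_1$-path of track edges corresponds to choosing one triple for each element of $W_1$.

*From a matching to a solution.* Let $P$ be the path of a perfect matching. On each edge of $P$, let $g$ send one unit towards larger $\pi$, and let $h$ send one unit towards larger $\sigma$. It remains to balance the ends of $P$ and the interior local extrema of the two coordinates along $P$.

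The local minima of $\pi$ are $a,a',p_1,\dots,p_n$, the $n$ nodes $y_\tau$ on $P$, and the $w_j$. Its local maxima are the $v_j$ and the $2n$ nodes $x_\tau,x'_\tau$ on $P$. Send two units of $g$ over the connector of each of these $2n$ nodes. As the matching is perfect, every $w_j$ receives two units. Send two units from $s$ to each of the other minima and from each $v_j$ to $z_0$. Finally, send $r-1$ units from $s$ to each of $z_1,z_2$. Then $\partial g=\beta$.

The coordinate $\sigma$ has $4n$ local minima, namely $p_1,\dots,p_n$, the $y_\tau$ on $P$ and the $w_j$. It has $4n$ local maxima, namely $m,v_1,\dots,v_{2n-1}$ and the $x_\tau,x'_\tau$ on $P$. Send two units of $h$ from $z_2$ to each minimum and from each maximum to $z_1$. Then $\partial h=\gamma$.

Both flows are odd exactly on $P$ and satisfy (∗). Thus $\mathrm{OPT}=L$.

*From a solution to a matching.* Let $(g,h)$ be a solution of (3) that satisfies (∗). Only track edges can be odd. The odd edges form a $T$-join, so they contain a $z_2$-$z_1$-path $P$.

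Let $Q=\{z_0,v_0,\dots,v_{2n}\}$. The cut $\delta(Q)$ consists of $\sigma$-edges and of $4n+2$ track edges. These track edges all lie on $P$, so each carries at least one unit of $g$ into $Q$. Since $\beta(Q)=-(4n+2)$, each carries exactly one unit. Consequently every $w_j$ receives exactly two units of $g$ through its connectors.

Each node $x_\tau$ or $x'_\tau$ on $P$ receives at least one unit of $g$ on both of its track edges. Its connector is the only outlet. Hence the $2n$ connectors of these nodes end in distinct elements, and the triples chosen by $P$ form a perfect matching. □

The parity of $r$ is essential here. With an even $r$, Lemma 1 solves the same scenarios on any graph.

### 3.2 Four Terminals and Three Scenarios

For three scenarios we use the vectors
$$d_1=(1,1,1),\quad d_2=(1,-1,-1),\quad d_3=(-1,1,-1),\quad d_4=(-1,-1,1).$$
They sum to zero, and this is their only linear relation up to scaling. More precisely, $\langle\sum_lX_ld_l,\,d_i-d_j\rangle=4(X_i-X_j)$, which implies
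$$|X_i-X_j|\le\Big\|\sum_{l=1}^4X_ld_l\Big\|_1.\tag{4}$$
Thus flow conservation at a single node can force four amounts to be equal.

**Theorem 4.** *For some $\varepsilon_0>0$, it is NP-hard to approximate $\mathrm{RND}(3,4)$ within $1+\varepsilon_0$. This holds even for unit costs and scenarios of the form*
$$(-r,-r,r,r),\qquad(-r,r,-r,r),\qquad(-r,r,r,-r)$$
*on the four terminals, with $r$ polynomially bounded.*

*Proof.* By taking disjoint copies of the matching instance, we may assume that $n$ is large and even. For every such $n$, Alon [1] constructs in polynomial time a cubic graph on $n$ nodes with second eigenvalue at most $2.9$. In this graph, every set $S$ of at most $n/2$ nodes has at least $|S|/20$ leaving edges. Place a copy on each $W_i$. Summing over level sets shows that integers $(y_w)_{w\in W_i}$ with an integral median $\mu_i$ satisfy
$$\sum_{w\in W_i}|y_w-\mu_i|\le20\sum_{ww'}|y_w-y_{w'}|,\tag{5}$$
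where $ww'$ ranges over the expander edges on $W_i$.

*The graph.* Every node $v$ gets a position $\operatorname{pos}(v)\in\mathbb Z^3$. The terminals $z_1,\dots,z_4$ have positions $6d_1,\dots,6d_4$. Every other node is a *sender* or a *receiver*. Every edge has a *type* $i\in\{1,2,3,4\}$. It is oriented from a sender $v$ either to $z_i$ or to a receiver at position $\operatorname{pos}(v)+d_i$. We build the graph in four steps.

1. Each triple is a sender at the origin, and each $w\in W_i$ is a receiver at $d_i$. An edge of type $i$ joins each triple to its element in $W_i$.
2. At each $w\in W_i$, assign the three types other than $i$ to its three expander edges. Replace every expander edge $ww'$ by a path of twelve edges whose nodes alternate between receivers and senders. Give these edges the types
$$j,k,l,j,k,l,\ j',k',l',j',k',l'.$$
Here $j$ and $l'$ are the types assigned at $w$ and $w'$. We choose the others so that $j,k,l$ are distinct, $j',k',l'$ are distinct, and $j'\ne l$. The first six steps change the position by $-d_j+d_k-d_l+d_j-d_k+d_l=0$, and the last six also sum to zero. So the positions are consistent, and their coordinates have absolute value at most 4.
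3. Each of the five inner receivers $v$ of such a path lacks two types. For each missing type $i$, add a sender at $\operatorname{pos}(v)-d_i$ and join it to $v$ by an edge of type $i$.
4. For each sender and each type $i$ that it lacks, add an edge of type $i$ to $z_i$.

Every non-terminal now has exactly one edge of each type, except that $w\in W_i$ may have several edges of type $i$. The part built for one expander edge is called a *wire*. It has 16 senders, five inner receivers and 64 edges.

There are $M=9n/2$ wires. Put $r=11M-2n=95n/2$. Of the $16M$ wire edges of type $i$, exactly $5M$ end at inner receivers. Another $2n$ end at elements if $i\le3$, and another $3n$ if $i=4$. Thus $z_1,z_2,z_3$ have $r$ wire edges each. The terminal $z_4$ has $r-n$ wire edges and one edge from every triple.

Give $z_i$ the balance vector $-rd_i$, which yields the three stated scenarios. Let $c_e=\|\Delta_e\operatorname{pos}\|_1\le33$.

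*The lower bound.* All non-terminals have coordinates in $[-5,5]$. Hence, on an edge of type $i$, the entries of $\Delta_e\operatorname{pos}$ are nonzero integers with the signs of $d_i$. For a feasible integral $f$, let $u_e=\|f_e\|_\infty$ and define the slack of such an edge as
$$s_e=c_eu_e-\langle f_e,\Delta_e\operatorname{pos}\rangle=\sum_{q=1}^3|\Delta_e\operatorname{pos}_q|\,\big(u_e-d_{i,q}f^q_e\big)\ \ge\ \|f_e-u_ed_i\|_1.\tag{6}$$
By (2), the solution costs $72r+\Lambda$, where $\Lambda=\sum_es_e$.

*From a matching to a solution.* Given a perfect matching, use all wire edges and all edges at its triples. Put $f_e=d_i$ on each used edge of type $i$, and $f_e=0$ elsewhere. Each non-terminal has either no used edge or one of each type, and each terminal has $r$ used edges. So $f$ is feasible and $\Lambda=0$.

*From a solution to a matching.* Suppose that $\Lambda\le\varepsilon n$ for a sufficiently small constant $\varepsilon>0$. All constants hidden in $O(\cdot)$ below are absolute.

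Let $X_i(v)$ be the total capacity of the edges of type $i$ at $v$, and let $s(v)$ be the total slack of all edges at $v$. Then $\sum_vs(v)=2\Lambda$. Flow conservation, (4) and (6) give
$$|X_i(v)-X_j(v)|\le s(v)\ \text{ for }v\notin R,\qquad |X_4(z_4)-r|\le s(z_4).\tag{7}$$
For $w\in W_i$, let $y_w=X_i(w)$. For a triple $\tau$, let $x_\tau=X_4(\tau)$. Applying (7) at the triples yields
$$\sum_w\Big|y_w-\sum_{\tau\ni w}x_\tau\Big|=O(\Lambda).\tag{8}$$

Next, apply (7) along the wire of $ww'$. The value $y_{w'}$ and the capacity of each edge of this wire differ from $y_w$ by at most the sum of $s(v)$ over the non-terminals of the wire, including $w$ and $w'$. Each non-terminal belongs to at most three wires. Thus (5) and (8) give
$$\sum_{w\in W_i}|y_w-\mu_i|=O(\Lambda),\qquad\Big|n\mu_i-\sum_\tau x_\tau\Big|=O(\Lambda)\qquad(i=1,2,3).$$
The medians are integers and $\varepsilon$ is small, so they have a common value $\mu$. It also follows that $\sum|u_e-\mu|=O(\Lambda)$, where the sum is over all wire edges. Therefore
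$$X_4(z_4)=(r-n)\mu+n\mu\pm O(\Lambda).$$
Comparing with (7), we get $r|\mu-1|=O(\Lambda)$, and so $\mu=1$.

We conclude that $\sum_w|\sum_{\tau\ni w}x_\tau-1|=O(\Lambda)$. Take $x_\tau$ copies of each triple $\tau$. These are at least $n-O(\Lambda)$ triples, and deleting $O(\Lambda)$ of them removes all multiple coverings. For small $\varepsilon$, the remaining matching has more than $(1-\kappa)n$ triples.

It is thus NP-hard to distinguish $\mathrm{OPT}=72r=3420n$ from $\mathrm{OPT}>(3420+\varepsilon)n$. □

The three scenarios and their negatives are the vertices of $\{b\in[-r,r]^4:\sum_ib_i=0\}$. So Theorem 4 also applies to the single-commodity hose model of [5] with four terminals and uniform bounds.

### 3.3 Many Terminals and Two Scenarios

A short reduction shows that the algorithm of the next section needs its bound on the number of terminals.

**Theorem 5.** *It is NP-hard to approximate $\mathrm{RND}(2,\infty)$ within any factor smaller than $1+\kappa/9$, even for unit costs and balances in $\{-1,0,1\}$.*

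*Proof.* Join a node for each triple to its three elements by unit-cost edges. The elements of $W_1,W_2,W_3$ get the balance vectors $(1,1),(-1,0),(0,-1)$, respectively. If the graph is disconnected, connect it by further unit-cost paths of length $4n$. A perfect matching gives a solution of cost $3n$.

Consider a solution of cost $3n+\Lambda$ with $\Lambda<\kappa n/3$. It sends no flow over the added paths, so we may ignore them. Each element has incident capacity at least one. Call it *heavy* if it has more. There are at most $\Lambda$ heavy elements, with total incident capacity at most $2\Lambda$.

Each element of $W_1$ is joined to some triple by an edge of positive capacity, and these triples are distinct. Discard those that have positive capacity to a heavy element. At least $n-2\Lambda$ triples remain. Each of them is the center of a star that is a connected component of the solution. Its balances must sum to zero, so the star contains all three elements. The remaining triples therefore form a matching of size greater than $(1-\kappa)n$. □

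## 4 Approximation Algorithm

In this section, $K=2$, and both $t$ and $0<\varepsilon\le1$ are fixed. Our algorithm splits the scenarios into a small part and an even part, and it solves both parts to optimality. We write $\mathrm{OPT}(b)$ for the optimum with scenarios $b=(b^1,b^2)$. The *supply* of a scenario is the sum of its positive balances. Let $D=\lceil2t^2/\varepsilon\rceil$.

> **foreach** pair $\bar b=(\bar b^1,\bar b^2)$ of scenarios on $R$, each of supply at most $D$, with $\bar b^1+\bar b^2\equiv b^1+b^2 \pmod 2$ **do**
>
> &emsp;compute optimum capacities $\bar u$ for $\bar b$ by Lemma 3 below;
>
> &emsp;compute optimum capacities $\tilde u$ for $b-\bar b$ by Lemma 1;
>
> **return** the cheapest of the vectors $\bar u+\tilde u$

Algorithm 1: Splitting procedure.

**Theorem 6.** *For fixed $t$ and $\varepsilon$, Algorithm 1 runs in polynomial time and returns a feasible solution of $\mathrm{RND}(2,t)$ of cost at most $(1+\varepsilon)\mathrm{OPT}(b)$.*

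*Proof.* There are at most $(2D+1)^{2t}$ iterations. Each vector $\bar u+\tilde u$ is feasible, because flows can be added. We have to show that some $\bar b$ satisfies
$$\mathrm{OPT}(\bar b)+\mathrm{OPT}(b-\bar b)\le(1+\varepsilon)\mathrm{OPT}(b).\tag{9}$$
We may assume $\mathrm{OPT}(b)>0$.

*Decomposing an optimum.* Let $(g,h)$ be optimal in (3), with set $J$ of odd edges. We may assume that $J$ is a forest. Indeed, removing cycles from $J$ leaves a $T$-join, and applying Lemma 2 to both flows with this smaller $T$-join does not increase the cost.

Then neither flow contains a directed cycle. Such a cycle would have an edge outside $J$, and this edge carries at least two units. Sending two units backwards around the cycle would preserve all parities, increase no absolute value, and decrease the cost. Hence each of $g$ and $h$ is a sum, without cancellation, of unit flows along paths between terminals.

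*Choosing the split.* Let $\eta=\varepsilon\,\mathrm{OPT}(b)/t^2$. Call a path *long* if its cost exceeds $\eta$, and *short* otherwise. Since $\|g\|+\|h\|=2\,\mathrm{OPT}(b)$, the two decompositions together have at most $2t^2/\varepsilon$ long paths.

Let $\bar g$ consist of all long paths of $g$, together with one short path for every ordered pair of terminals that is joined by an odd number of short paths of $g$. Define $\bar h$ in the same way. Then $\partial(g-\bar g)$ and $\partial(h-\bar h)$ are even. Thus
$$\bar b^1=\tfrac12(\partial\bar g+\partial\bar h),\qquad\bar b^2=\tfrac12(\partial\bar g-\partial\bar h)$$
are integral and satisfy the parity condition of the algorithm. The flows $\bar g$ and $\bar h$ have at most $2t^2/\varepsilon+2t^2\le2D$ paths in total, so each $\bar b^q$ has supply at most $D$. By Lemma 1,
$$\mathrm{OPT}(b-\bar b)\le\tfrac12\big(\|g-\bar g\|+\|h-\bar h\|\big).\tag{10}$$

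*Repairing the parity.* For $i\in R$, let $B_i=\{v:\operatorname{dist}(i,v)\le\eta\}$. Call an edge *local* if some $B_i$ contains both of its endnodes. Short paths use only local edges. So every non-local edge of $J$ carries at least one unit of $\bar g$ and at least one unit of $\bar h$.

The forest $J$ is the edge-disjoint union of $|T|/2\le t/2$ paths that pair up the nodes of $T$. We shorten the node sequence of each of them as follows. For each $i\in R$ in turn, if the current sequence meets $B_i$ at least twice, replace everything between its first and last node in $B_i$ by a single jump. In the end, the sequence has at most $t$ jumps, and all its remaining edges are non-local edges of $J$.

Replace each jump by a shortest path, which costs at most $2\eta$. Let $\bar J$ be the set of edges used an odd number of times by the resulting walks together. It is a $T$-join. Apart from non-local edges of $J$, its edges cost at most $(t/2)\cdot t\cdot2\eta=\varepsilon\,\mathrm{OPT}(b)$ in total. Applying Lemma 2 with $\bar J$ to $\bar g$ and $\bar h$ gives
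$$\mathrm{OPT}(\bar b)\le\tfrac12\big(\|\bar g\|+\|\bar h\|\big)+\varepsilon\,\mathrm{OPT}(b).\tag{11}$$
As there is no cancellation, $\|g\|=\|\bar g\|+\|g-\bar g\|$, and likewise for $h$. Adding (10) and (11) proves (9). □

It remains to solve the small part. The next lemma does so for any fixed number of scenarios, and we defer its proof to the Appendix. Xu and Han [17] give related bounds on the number of branching nodes in minimal networks for source-sink pairs.

**Lemma 3.** *If each of the $K$ scenarios has supply at most $D$, then a minimal layout has at most $KD(2KD+1)3^{KD}$ edges. Consequently, RND can be solved in polynomial time for fixed $K$ and $D$.*

## 5 Conclusions and Future Research

We have classified RND by its numbers of terminals and scenarios. The fourth terminal makes the problem NP-hard as soon as there are two scenarios. With four or more terminals, the third scenario rules out an approximation scheme unless P = NP. By Lemma 3, both effects require the amount of traffic to grow.

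We did not optimize the constant in Theorem 4, and the exponent in the running time of Algorithm 1 grows quickly with $t$ and $1/\varepsilon$. It remains to determine the best approximation factors, in particular whether the factor 3/2 of Corollary 1 can be beaten for arbitrarily many terminals. Our reductions also leave open the case of two scenarios that each have one source and one sink.

## References

1. N. Alon. Explicit expanders of every degree and size. *Combinatorica*, 41:447–463, 2021.
2. E. Álvarez-Miranda, V. Cacchiani, T. Dorneth, M. Jünger, F. Liers, A. Lodi, T. Parriani, and D. R. Schmidt. Models and algorithms for robust network design with several traffic scenarios. In *ISCO*, volume 7422 of *Lecture Notes in Computer Science*. Springer, 2012.
3. E. Álvarez-Miranda, V. Cacchiani, A. Lodi, T. Parriani, and D. R. Schmidt. Single-commodity robust network design problem: Complexity, instances and heuristic solutions. *European Journal of Operational Research*, 238(3):711–723, 2014.
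4. C. Buchheim, F. Liers, and L. Sanità. An exact algorithm for robust network design. In *INOC*, volume 6701 of *Lecture Notes in Computer Science*, pages 7–17. Springer, 2011.
5. V. Cacchiani, M. Jünger, F. Liers, A. Lodi, and D. R. Schmidt. Single-commodity robust network design with finite and Hose demand sets. *Math. Program.*, 157:297–342, 2016.
6. S. E. Dreyfus and R. A. Wagner. The Steiner problem in graphs. *Networks*, 1:195–207, 1971.
7. A. E. Feldmann, A. Mukherjee, and E. J. van Leeuwen. The parameterized complexity of the survivable network design problem. *Proceedings of SOSA*, 2022.
8. T. C. Hu. Multi-commodity network flows. *Operations Research*, 11:344–360, 1963.
9. A. Itai. Two-commodity flow. *Journal of the ACM*, 25(4):596–611, 1978.
10. A. Marchese and A. Massaccesi. The Steiner tree problem revisited through rectifiable G-currents. *Advances in Calculus of Variations*, 9:19–39, 2016.
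11. G. Oriolo, L. Sanità, and R. Zenklusen. Network design with a discrete set of traffic matrices. *Operations Research Letters*, 41(4):390–396, 2013.
12. C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43:425–440, 1991.
13. E. Petrank. The hardness of approximation: Gap location. *Computational Complexity*, 4:133–157, 1994.
14. B. Rothschild and A. Whinston. On two commodity network flows. *Operations Research*, 14:377–387, 1966.
15. M. Sakarovitch. Two commodity network flows and linear programming. *Math. Program.*, 4:1–20, 1973.
16. L. Sanità. *Robust Network Design.* Ph.D. Thesis. Università La Sapienza, Roma, 2009.
17. E. L. Xu and G. Han. The minimum number of hubs in networks. *Discrete Applied Mathematics*, 194:17–36, 2015.

## Appendix

*Proof (of Lemma 3).* Let $H$ be a minimal layout, and fix integral flows $f^1,\dots,f^K$ in $H$ for the scenarios. Their values lie in $\{-1,0,1\}$. Note that $|R|\le2KD$.

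Call $S\subseteq V(H)$ *$q$-tight* if $|\delta(S)|=b^q(S)$. In this case $f^q$ leaves $S$ on every edge of $\delta(S)$, and $|\delta(S)|\le D$. By Section 2.1, every edge of $H$ lies in the cut of a $q$-tight set for some $q$.

Fix $q$. The $q$-tight sets are the zeros of the non-negative submodular function $|\delta(S)|-b^q(S)$, so they are closed under union and intersection. Choose a maximal chain $\emptyset=S_0\subset\dots\subset S_m=V(H)$ of them.

Its cuts contain every edge $xy$ that lies in the cut of some $q$-tight set $S$. Otherwise $x$ and $y$ would lie in the same layer $S_i\setminus S_{i-1}$, and $(S\cap S_i)\cup S_{i-1}$ would refine the chain. It therefore suffices to show that the chain has at most $(2KD+1)3^{KD}$ different cuts.

Decompose $f^q$ into cycles and at most $D$ paths from sources to sinks, all edge-disjoint. No flow of $f^q$ enters $S_i$. Hence no cycle crosses $\delta(S_i)$, and each path crosses it at most once. A path does so exactly if it starts in $S_i$ and ends outside.

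The *signature* of $S_i$ consists of the set $S_i\cap R$ and, for each crossing path, the vector $f_e\in\{-1,0,1\}^K$ on its crossing edge, oriented out of $S_i$. Along the chain, $S_i\cap R$ takes at most $2KD+1$ values, and it determines which paths cross. So there are at most $(2KD+1)3^{KD}$ signatures.

Suppose that $S_i\subset S_j$ have the same signature but $\delta(S_i)\ne\delta(S_j)$. Then $W=S_j\setminus S_i$ contains no terminal, and the same paths cross both cuts. For each of them, consider the subpath from its last node in $S_i$ to its first node outside $S_j$. The inner nodes of this subpath lie in $W$. Its first and last edges carry the same flow vector.

Delete $W$, and replace each of these subpaths by one edge that carries this vector. Flow conservation is unchanged in $S_i$ and outside $S_j$, so the new layout is feasible. By the triangle inequality, its cost is no larger. Since the two cuts differ, one of the subpaths has at least two edges, and the new layout has fewer edges than $H$. This contradicts minimality.

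Thus $H$ has at most $N=KD(2KD+1)3^{KD}$ edges. To find an optimum solution, fix a shortest path for every pair of nodes of $G$. Enumerate all sums of at most $N$ incidence vectors of these paths, test each sum by $K$ maximum-flow computations, and keep the cheapest feasible one. There are $|V|^{O(N)}$ candidates. □
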